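\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}

\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CQ}{\mathcal{Q}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Exact Confidence Regions for Binary Classification\\ that Exclude Every Set of Models at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resampling gives exact confidence regions for the regression function of binary classification. For i.i.d.\ data, such regions are known to exclude each false model eventually, and to shrink uniformly on classes of finite pseudo-dimension. We construct one exact resampling method that is asymptotically optimal for every set of models and every stationary ergodic input process, without knowing either. To each set $A$ we attach an exponent $I(A)$. At confidence $1-e^{-nr}$, our regions almost surely exclude all of $A$ for large $n$ if $r<I(A)$, while every distribution-free method almost surely fails to do so if $r>I(A)$. We also obtain a necessary and sufficient condition for strong uniform consistency, and show that our regions are uniformly consistent whenever any distribution-free regions are.
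\end{abstract}

\section{Introduction}

In binary classification the {\em regression function}, the conditional mean of the label given the input, determines both the best prediction and the chance that it is wrong. A confidence region for this function supports a conclusion, say about the location of the decision boundary, only if it excludes {\em all} models that contradict the conclusion. It is therefore important to know which {\em sets} of models can be excluded, and with how much confidence.

Building on finite-sample system identification \cite{SPS}, Cs\'aji and Tam\'as \cite{CT} test a model by ranking the observed sample among samples whose labels are drawn from that model. They prove that the resulting regions have {\em exact} coverage and that, for three rankings, each fixed false model is almost surely excluded for large samples. Further rankings are given in \cite{TC1}. Tam\'as and Cs\'aji \cite{TC2} prove strong {\em uniform} consistency, with exponential bounds, for classes of finite pseudo-dimension. These results give sufficient conditions, for i.i.d.\ data and a fixed confidence level.

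In this paper we determine the best achievable performance and attain it. For an arbitrary set $A$ of models, and stationary ergodic inputs, we show that a divergence rate $I(A)$ is the threshold between the confidence exponents at which $A$ can and cannot be excluded. A {\em single} exact resampling method, which depends neither on $A$ nor on the model class, reaches the threshold for every $A$ (Theorem \ref{thm:main}). No distribution-free method can pass it, even if tailored to $A$ and to the true distribution (Theorem \ref{thm:converse}). As a consequence, finite pseudo-dimension is replaced by a condition that is necessary and sufficient (Corollary \ref{cor:uniform}).

Our optimality criterion is that of Bahadur \cite{Bah,Rag}. In the classical theory the optimal exponent is the smallest Kullback--Leibler divergence to a member of $A$, and likelihood ratios attain it under compactness conditions. For rich classes this exponent can be out of reach, and the likelihood-ratio regions of universal inference \cite{WRB} can be inconsistent; see Section \ref{sec:examples}.

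Several ingredients come from earlier work. The duality behind Lemma \ref{lem:dual} is that of growth-optimal e-variables \cite{GHK,LRR1}. Regularized divergences appear as optimal rates for a {\em given} pair of hypotheses in \cite{BP} and, for i.i.d.\ betting, in \cite{RR}. The testability of a given hypothesis is characterized in \cite{LRR2,Ram}. Mixing countably many tests and then minimizing over a class is used in algorithmic randomness, for effectively compact classes \cite{BGHRS}. Applying validity to the empirical distribution of a larger sample is the device of \cite{Bar,MLB}, and the aim of succeeding whenever any method can is borrowed from \cite{Han}. What is new here is optimality for all sets $A$ by one method with exact coverage, together with an almost sure converse under ergodic inputs.

\section{Preliminaries}

\subsection{Binary Classification}

Let $\BX$ be a measurable space with a countably generated $\sigma$-algebra, for example a separable metric space. Let $\BY\doteq\{+1,-1\}$ and $\BS\doteq\BX\times\BY$. The {\em models} are measurable functions $f_\theta:\BX\to[-1,1]$, indexed by an arbitrary set $\Theta$. For $x\in\BX^n$, $y\in\BY^n$ and a function $u$ on $\BS^n$, put
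\begin{align*}
p_\theta(y\,|\,x)&\doteq\prod_{j=1}^n\frac{1+y_jf_\theta(x_j)}{2},\\
(E_\theta u)(x)&\doteq\sum_{y\in\BY^n}p_\theta(y\,|\,x)\,u(x,y).
\end{align*}
For a tuple $B$ of indices, $x_B$ and $y_B$ are the corresponding subvectors. A {\em window} is a tuple of consecutive indices.

Throughout, the inputs $x_1,x_2,\dots$ form a {\em stationary ergodic} process, with unknown law and marginal distribution $P$. Given all inputs, the labels are independent, and $y_j$ has mean $f_*(x_j)$, where $f_*=f_{\theta^*}$ for some $\theta^*\in\Theta$. The sample is $\CD_n\doteq((x_1,y_1),\dots,(x_n,y_n))$, and $(X,Y)$ denotes a generic observation. The pairs $(x_j,y_j)$ are also stationary and ergodic, as they form a factor of the product of an ergodic and an i.i.d.\ process.

We write $\KL$ for the Kullback--Leibler divergence, and $\kl(a,b)$ for the divergence between the laws on $\BY$ with means $a$ and $b$. Pinsker's inequality gives $\kl(a,b)\ge(a-b)^2/2$.

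\subsection{Valid Methods}

A {\em method} is a sequence of sets $C_n=C_n(\CD_n,\xi_n)\subseteq\Theta$, where the auxiliary sequence $\{\xi_n\}$ has a fixed law and is independent of the data. It is {\em valid} at error levels $\alpha_n\in(0,1)$ if, for all $n$ and $\theta$, we have $\PP(\theta\notin C_n)\le\alpha_n$ whenever the labels follow $f_\theta$ and the input process belongs to a family $\CQ$. We allow either of two families:
\begin{enumerate}
\item[(Q1)] all processes that repeat a finite vector of inputs periodically, from a uniformly random starting position;
\item[(Q2)] if the true inputs are i.i.d., all i.i.d.\ processes with finite support.
\end{enumerate}
A method that is distribution-free for ergodic inputs is valid for (Q1). One that is distribution-free only in the i.i.d.\ setting of \cite{CT} is valid for (Q2).

We say that $C_n$ {\em excludes} $A\subseteq\Theta$ if $C_n\cap A=\emptyset$. If the set of pairs $(\CD_n,\xi_n)$ with this property is not measurable, it is replaced by a measurable subset of maximal probability. With this convention $A$ can be completely arbitrary.

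\subsection{The Exclusion Exponent}

A {\em score} is a positive measurable function with bounded logarithm. Let $\CE_n(A)$ be the set of scores $v$ on $\BS^n$ such that $(E_\theta v)(x)\le1$ for all $\theta\in A$ and all $x\in\BX^n$, and let
\[
J_n(A)\doteq\sup_{v\in\CE_n(A)}\EE\big[\log v(\CD_n)\big]\in[0,\infty].
\]
The product of a member of $\CE_n(A)$ and a member of $\CE_k(A)$, applied to adjacent windows, belongs to $\CE_{n+k}(A)$. By stationarity $J_{n+k}\ge J_n+J_k$, so Fekete's lemma allows us to define the {\em exclusion exponent}
\begin{equation}\label{eq:I}
I(A)\doteq\lim_{n\to\infty}\frac{J_n(A)}{n}=\sup_{n\ge1}\frac{J_n(A)}{n}.
\end{equation}

The exponent measures how far the true label distribution is from the {\em mixtures} of models in $A$. Let $\CM_A(x)$ be the closed convex hull of $\{p_\theta(\cdot\,|\,x):\theta\in A\}$.

\medskip
\begin{lemma}\label{lem:dual}
{\em Let $A\ne\emptyset$, and suppose that the function $x\mapsto\sup_{\theta\in A}\langle p_\theta(\cdot\,|\,x),a\rangle$ is measurable on $\BX^n$ for every vector $a$ indexed by $\BY^n$. Then, with $x=(x_1,\dots,x_n)$,}
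\begin{equation}\label{eq:dual}
J_n(A)=\EE\Big[\min_{M\in\CM_A(x)}\KL\big(p_{\theta^*}(\cdot\,|\,x)\,\|\,M\big)\Big].
\end{equation}
\end{lemma}
\medskip

\begin{proof}
Fix $x$, and write $p\doteq p_{\theta^*}(\cdot\,|\,x)$. Call a positive vector $a$ {\em feasible} if $\langle M,a\rangle\le1$ for all $M\in\CM_A(x)$. Coordinatewise maximization shows that
\[
\KL(p\,\|\,M)=\sup_h\big\{\langle p,h\rangle-\langle M,e^h\rangle+1\big\}.
\]
Taking $h=\log a$ gives $\langle p,\log a\rangle\le\min_M\KL(p\,\|\,M)$ for feasible $a$. The expression in braces is continuous, affine in $M$ and concave in $h$, and $\CM_A(x)$ is compact and convex. Hence the minimax theorem \cite{Sion} gives
\[
\min_M\KL(p\,\|\,M)=\sup_h\big\{\langle p,h\rangle-s_h+1\big\},
\]
where $s_h\doteq\max_M\langle M,e^h\rangle$. The vector $e^h/s_h$ is feasible and $1-s_h\le-\log s_h$. Thus the minimum equals the supremum of $\langle p,\log a\rangle$ over feasible $a$. Rational vectors suffice, by approximation from below, so the minimum is measurable in $x$. This proves ``$\le$'' in \eqref{eq:dual}.

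Now list the positive rational vectors, starting with the all-one vector. Let $v_N(x,\cdot)$ be the first maximizer of $\langle p,\log a\rangle$ among those of the first $N$ vectors that are feasible at $x$. Then $v_N\in\CE_n(A)$, and monotone convergence proves ``$\ge$''.
\end{proof}
\medskip

The hypothesis holds if $A$ is countable, or consists of continuous models on a separable metric space. Theorems \ref{thm:main} and \ref{thm:converse} do not need it. For a single model, \eqref{eq:dual} gives
\begin{equation}\label{eq:single}
I(\{\theta\})=J_1(\{\theta\})=\EE\big[\kl(f_*(X),f_\theta(X))\big].
\end{equation}

\section{Resampling Framework}

We use the rank test of \cite{CT}. Its coverage depends only on the law of the alternative labels at $\theta^*$. The exclusion of a set also depends on how these labels are {\em coupled} across parameters. In \cite{TC1,TC2} they are obtained by comparing $f_\theta(x_j)$ with common uniform variables, but a rich class may contain models tuned to those variables. We use a coupling that controls the alternative samples of all models at once.

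Fix the inputs $x\in\BX^n$. In this section $W_\theta:\BY^n\to(0,\infty)$ is any statistic, depending measurably on $x$, such that
\begin{equation}\label{eq:meanone}
\sum_y p_\theta(y\,|\,x)\,W_\theta(y)=1\qquad\text{for all }\theta\in\Theta.
\end{equation}
Thus the product $p_\theta W_\theta$ is a probability distribution on $\BY^n$.

\subsection{Resampling Labels}

Draw an integer $R\ge1$ with $\PP(R=k)=2^{-k}$, {\em the same for all} $\theta$. An alternative label vector $y(\theta)$ is generated by the following variant of rejection sampling.
\begin{enumerate}
\item[1)] Draw $\tilde y$ from $p_\theta W_\theta$. If $2^R<W_\theta(\tilde y)\le2^{R+1}$, return $\tilde y$ with probability $2^R/W_\theta(\tilde y)$.
\item[2)] If nothing was returned, draw repeatedly from $p_\theta$, and return the first vector with $W_\theta\le2$.
\end{enumerate}
One sequence of independent uniform variables drives these draws for all $\theta$. By \eqref{eq:meanone} and Markov's inequality, each draw in step 2 succeeds with probability at least $1/2$. If none succeeds, which has probability zero for each $\theta$, let $y(\theta)$ be the lexicographically first vector with $W_\theta\le2$.

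\medskip
\begin{lemma}\label{lem:sampler}
{\em For each $\theta$, the vector $y(\theta)$ has distribution $p_\theta(\cdot\,|\,x)$ and needs at most three draws on average. Moreover, $\sup_{\theta\in\Theta}W_\theta(y(\theta))\le2^{R+1}$ for every realization.}
\end{lemma}
\medskip

\begin{proof}
If $W_\theta(y)>2$, exactly one $k\ge1$ satisfies $2^k<W_\theta(y)\le2^{k+1}$. Step 1 returns this $y$ with probability
\[
2^{-k}\cdot p_\theta(y\,|\,x)W_\theta(y)\cdot\frac{2^k}{W_\theta(y)}=p_\theta(y\,|\,x).
\]
Step 2 is therefore reached with probability $p_\theta(W_\theta\le2\,|\,x)$, and it samples from $p_\theta$ conditioned on that event. This proves the first claim. The others follow from the construction.
\end{proof}

\subsection{Confidence Regions}

Choose integers $1\le q<m$, which may depend on $n$, and put $\alpha_n\doteq1-q/m$. Run the sampler $m-1$ times independently, obtaining integers $R_i$ and vectors $y^{(i)}(\theta)$. Let $y^{(0)}(\theta)$ be the observed label vector, and define
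\[
Z^{(i)}_n(\theta)\doteq W_\theta\big(y^{(i)}(\theta)\big),\qquad i=0,\dots,m-1.
\]
Let $\prec_\pi$ be the usual order of these numbers, with ties broken by an independent uniform permutation $\pi$ of the indices. The {\em rank} and the {\em confidence region} are
\begin{align}
\mathcal R_n(\theta)&\doteq1+\sum_{i=1}^{m-1}\BI\big(Z_n^{(i)}(\theta)\prec_\pi Z_n^{(0)}(\theta)\big),\nonumber\\
\Theta_n&\doteq\{\theta\in\Theta:\mathcal R_n(\theta)\le q\}.\label{eq:region}
\end{align}

\begin{lemma}\label{lem:region}
{\em For any inputs, $\PP(\theta^*\in\Theta_n\,|\,x)=q/m$. For each $w>0$ there is an event of probability at least $1-4/(\alpha_nw)$, determined by $R_1,\dots,R_{m-1}$, on which $Z_n^{(0)}(\theta)<w$ for all $\theta\in\Theta_n$.}
\end{lemma}
\medskip

\begin{proof}
The coverage argument is that of \cite[Theorem 1]{CT}. Given $x$, the $m$ vectors $y^{(i)}(\theta^*)$ are i.i.d.\ by Lemma \ref{lem:sampler}. The pairs $(Z_n^{(i)}(\theta^*),\pi(i))$ are then exchangeable and distinct, so the rank is uniform on $\{1,\dots,m\}$.

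Let $N_w$ be the number of indices $i$ with $2^{R_i+1}\ge w$. If $\theta\in\Theta_n$, at least $m-q$ alternative samples satisfy $Z_n^{(i)}(\theta)\ge Z_n^{(0)}(\theta)$. If also $Z_n^{(0)}(\theta)\ge w$, Lemma \ref{lem:sampler} yields $N_w\ge m-q=\alpha_nm$. Since $\PP(2^{R_i+1}\ge w)\le4/w$, Markov's inequality gives $\PP(N_w\ge\alpha_nm)\le4/(\alpha_nw)$.
\end{proof}

\section{A Block-Based Construction}

\subsection{The Algorithm}

The idea is to apply a fixed list of scores to blocks of the sample, and to let the tested model enter only through their normalizing constants. One score can then give evidence against all members of $A$, however much they differ from each other.

Fix a countable algebra that generates the $\sigma$-algebra of $\BX$. Consider, for all $b\ge1$, the scores $u$ on $\BS^b$ for which each $u(\cdot,y)$ is a finite rational combination of indicators of rectangles with sides in this algebra. List them as $u_1,u_2,\dots$, with repetitions if needed, so that their block lengths satisfy $2^{b_l}\le2l$.

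Finite unions of such rectangles form an algebra that generates the product $\sigma$-algebra. Hence, under any law on $\BX^b$, a score $v$ with values in $[1/c,c]$, where $c$ is an integer, can be approximated in $L^1$ by listed scores with values in the same interval. In particular,
\begin{equation}\label{eq:dense}
\inf_{l:\,b_l=b}\EE\Big[\max_{y\in\BY^b}\big|\log u_l(x,y)-\log v(x,y)\big|\Big]=0.
\end{equation}

Let $\CB(n,b,s)$ consist of the windows $(t+1,\dots,t+b)$ with $0\le t\le n-b$ and $t\equiv s\pmod b$. Our statistic is
\begin{equation}\label{eq:W}
W_\theta(y)\doteq\frac1n\sum_{l=1}^n\frac1{b_l}\sum_{s=0}^{b_l-1}\prod_{B\in\CB(n,b_l,s)}\frac{u_l(x_B,y_B)}{(E_\theta u_l)(x_B)}.
\end{equation}
The windows in each product are disjoint, so \eqref{eq:meanone} holds. To sample from $p_\theta W_\theta$, choose $l$ and then $s$ uniformly. Draw the labels of each window independently, with probabilities proportional to $p_\theta u_l$, and draw the remaining labels from $p_\theta$. Testing one model takes $O(mn^3)$ evaluations of listed scores on average.

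From now on, $\Theta_n$ is the region \eqref{eq:region} built from \eqref{eq:W}. Our main result is

\medskip
\begin{theorem}\label{thm:main}
{\em For every $n$, we have $\PP(\theta^*\in\Theta_n)=1-\alpha_n$. Let $A\subseteq\Theta$ be any set with
\begin{equation}\label{eq:below}
\limsup_{n\to\infty}\frac1n\log\frac1{\alpha_n}<I(A).
\end{equation}
Then, almost surely, $\Theta_n$ excludes $A$ for all large $n$. If the inputs are i.i.d., there are also constants $c_1,c_2>0$ such that $\Theta_n$ excludes $A$ with probability at least $1-c_1e^{-c_2n}$ for all $n$.}
\end{theorem}
\medskip

\begin{proof}
Lemma \ref{lem:region} gives the coverage. Choose $r<r'<I(A)$ such that $\alpha_n\ge e^{-nr}$ for large $n$. By \eqref{eq:I}, there are $b$ and $v\in\CE_b(A)$ with $\EE[\log v(\CD_b)]>br'$. By \eqref{eq:dense}, there is an $l$ with $b_l=b$ for which the bounded functions
\begin{align*}
\delta(x)&\doteq\max_y|\log u_l(x,y)-\log v(x,y)|,\\
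g(x,y)&\doteq\log v(x,y)-2\delta(x)
\end{align*}
satisfy $\EE[g(\CD_b)]>br'$.

For every $\theta\in A$ we have $E_\theta u_l\le e^{\delta}E_\theta v\le e^\delta$. Also, $\log u_l\ge\log v-\delta$. Therefore
\[
\log\frac{u_l(x,y)}{(E_\theta u_l)(x)}\ge g(x,y)
\]
for all $x$, $y$ and $\theta\in A$. For $n\ge l$, keep only the $l$th term of \eqref{eq:W}, and bound the arithmetic mean over $s$ from below by the geometric mean. This gives
\[
\inf_{\theta\in A}\log Z_n^{(0)}(\theta)\ge L_n\doteq\frac1b\sum_Bg(x_B,y_B)-\log n,
\]
where $B$ runs over all $n-b+1$ windows of length $b$. By the ergodic theorem, almost surely
\[
L_n/n\to\EE[g(\CD_b)]/b>r'.
\]

Apply Lemma \ref{lem:region} with $w=e^{nr'}$. For large $n$ its event fails with probability at most $4e^{-n(r'-r)}$, so by the Borel--Cantelli lemma it almost surely holds for all large $n$. When it holds and $L_n\ge nr'$, no member of $A$ belongs to $\Theta_n$.

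For i.i.d.\ data, changing one observation changes $L_n$ by at most $2\|g\|_\infty$. For some $\eta>0$ and all large $n$ we have $\EE[L_n]\ge n(r'+\eta)$. The bounded differences inequality \cite{McD} gives
\[
\PP(L_n<nr')\le\exp\big(-n\eta^2/(2\|g\|_\infty^2)\big).
\]
Adding the two bounds, and enlarging $c_1$ to cover small $n$, proves the last claim.
\end{proof}
\medskip

For fixed $q$ and $m$, condition \eqref{eq:below} is simply $I(A)>0$. By \eqref{eq:single}, this holds for $A=\{\theta\}$ whenever $P(f_\theta\ne f_*)>0$. The strong consistency of \cite{CT} is thus the one-point case, now without independent inputs, compactness or continuity.

A rank test needs $m\ge1/\alpha_n$, which is costly at very high confidence. If conservative coverage is acceptable, one can use $\{\theta:Z_n^{(0)}(\theta)<1/\alpha_n\}$ instead. This region needs no resampling, is valid by Markov's inequality, and has the same exclusion properties by the proof above.

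\subsection{Optimality}

The definition of $I(A)$ asks for a bound given {\em every} input vector, whereas a valid method controls its error only on average over the inputs. We first show that averaging brings no gain in rate. Call a score $v$ on $\BS^b$ {\em fair} if $v(\CD_b)$ has mean at most one whenever the inputs come from $\CQ$ and the labels from some $\theta\in A$.

\medskip
\begin{lemma}\label{lem:fair}
{\em Under the true distribution, every fair score $v$ on $\BS^b$ satisfies $\EE[\log v(\CD_b)]\le b\,I(A)$.}
\end{lemma}
\medskip

\begin{proof}
Let $N$ be a multiple of $b$. We define a set $\CT$ of $b$-tuples from $\{1,\dots,N\}$, a random family $\CB\subseteq\CT$, and a number $\kappa_N$.

For (Q1), let $\CT$ be the set of windows of length $b$, let $\CB\doteq\CB(N,b,s)$ with $s$ uniform, and let $\kappa_N\doteq N/|\CT|$.

For (Q2), let $\CT$ be the set of tuples with distinct entries, obtain $\CB$ by cutting a uniform permutation of the indices into $N/b$ tuples, and let $\kappa_N\doteq N^b/|\CT|$.

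In both cases the members of $\CB$ are disjoint, and all members of $\CT$ have the same probability of belonging to $\CB$. Moreover, $\kappa_N\to1$, and the expected size $k_N$ of $\CB$ satisfies $k_N/N\to1/b$.

Fix $x\in\BX^N$ and $\theta\in A$, and write $\mu_B\doteq(E_\theta v)(x_B)$ and $v_B\doteq v(x_B,y_B)$. Apply fairness to the periodic process built from $x$ in case (Q1), and to i.i.d.\ draws from the entries of $x$ in case (Q2). Dropping the terms outside $\CT$ gives
\begin{equation}\label{eq:avg}
\frac1{|\CT|}\sum_{B\in\CT}\mu_B\le\kappa_N.
\end{equation}
Define a score on $\BS^N$, not depending on $\theta$, by
\[
\tilde v(x,y)\doteq\exp\Big(\frac{k_N}{|\CT|}\sum_{B\in\CT}\log\frac{v_B}{\kappa_N}\Big).
\]
By \eqref{eq:avg} and concavity, the average of $\log\mu_B$ is at most $\log\kappa_N$. Together with Jensen's inequality, this yields
\[
\tilde v\le\exp\Big(\EE_\CB\sum_{B\in\CB}\log\frac{v_B}{\mu_B}\Big)\le\EE_\CB\prod_{B\in\CB}\frac{v_B}{\mu_B}.
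\]
Each product has mean one under $p_\theta(\cdot\,|\,x)$, because its tuples are disjoint. Hence $\tilde v\in\CE_N(A)$.

Under the true distribution, each $(x_B,y_B)$ with $B\in\CT$ has the law of $\CD_b$. Consequently,
\[
k_N\big(\EE[\log v(\CD_b)]-\log\kappa_N\big)\le J_N(A)\le N\,I(A).
\]
Dividing by $k_N$ and letting $N\to\infty$ completes the proof.
\end{proof}

\medskip
\begin{theorem}\label{thm:converse}
{\em Let $\{C_n\}$ be any method that is valid at error levels $\{\alpha_n\}$, and let $A\subseteq\Theta$ be nonempty.
\begin{enumerate}
\item[(a)] If $\liminf_n\frac1n\log\frac1{\alpha_n}>I(A)$, then, almost surely, $C_n$ excludes $A$ for only finitely many $n$.
\item[(b)] If $I(A)=0$, then for every $n$ the probability that $C_n$ excludes $A$ is at most $\alpha_n$.
\end{enumerate}}
\end{theorem}
\medskip

\begin{proof}
Let $\varphi_n:\BS^n\to[0,1]$ be the probability, over $\xi_n$, that $C_n$ excludes $A$ on a given sample. By validity, $\varphi_n(\CD_n)$ has mean at most $\alpha_n$ whenever the inputs come from $\CQ$ and the labels from some $\theta\in A$.

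For (b), the score $1-\lambda+\lambda\varphi_n/\alpha_n$ is fair for $0<\lambda<1$. By Lemma \ref{lem:fair}, its logarithm has nonpositive mean under the true distribution. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\EE[\varphi_n(\CD_n)]\le\alpha_n$.

For (a), we turn the unrelated tests $\varphi_n$ into a superadditive process. Put
\[
v_l\doteq\frac12+\frac{\varphi_l}{2l\alpha_l},\qquad w_l\doteq\frac1{l(l+1)}.
\]
Any product of the scores $v_l$ over disjoint windows is fair. For (Q2), this holds because each factor is fair and the windows are independent. For (Q1), the periodic process built from $x\in\BX^l$ starts at its first position with probability $1/l$, so $(E_\theta\varphi_l)(x)\le l\alpha_l$ for $\theta\in A$. Thus $v_l\in\CE_l(A)$, and the labels of disjoint windows are independent given the inputs.

For $0\le s<t$, define
\[
G_{s,t}\doteq\max_{\CB}\sum_{B\in\CB}\log\big(w_{|B|}\,v_{|B|}(x_B,y_B)\big),
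\]
where $\CB$ runs over the partitions of $\{s+1,\dots,t\}$ into windows. The score $\exp(G_{0,n})$ is at most
\[
\sum_\CB\Big(\prod_{B\in\CB}w_{|B|}\Big)\prod_{B\in\CB}v_{|B|}(x_B,y_B).
\]
The weights in parentheses sum to the probability that a renewal process with step distribution $\{w_l\}$ visits $n$, which is at most one. Hence $\exp(G_{0,n})$ is fair, and Lemma \ref{lem:fair} gives $\EE[G_{0,n}]\le nI(A)$.

Each $G_{s,t}$ is bounded and is a time shift of $G_{0,t-s}$. Joining partitions shows that $G_{0,t}\ge G_{0,s}+G_{s,t}$. For an integrable superadditive process over an ergodic shift, Kingman's theorem \cite{Kin} states that $G_{0,n}/n$ converges almost surely to $\sup_n\EE[G_{0,n}]/n$. Here this limit is at most $I(A)$. The partition with a single window now gives
\[
\varphi_n(\CD_n)\le2n^2(n+1)\,\alpha_n\exp(G_{0,n}).
\]
Under the hypothesis of (a), the right side is almost surely summable. The Borel--Cantelli lemma, applied to $\{\xi_n\}$ for fixed data, proves the claim.
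\end{proof}

\subsection{Strong Uniform Consistency}

Let $d:\Theta\to[0,\infty]$ be any measure of error, such as $\|f_\theta-f_*\|_{L^2(P)}$ or a distance between parameters, and let $A_\varepsilon\doteq\{\theta:d(\theta)\ge\varepsilon\}$. As in \cite{TC2}, regions are {\em strongly uniformly consistent} if, for each $\varepsilon>0$, they almost surely exclude $A_\varepsilon$ for all large $n$.

\medskip
\begin{corollary}\label{cor:uniform}
{\em For fixed $q<m$, the following are equivalent.
\begin{enumerate}
\item[(i)] $I(A_\varepsilon)>0$ for all $\varepsilon>0$.
\item[(ii)] The regions $\Theta_n$ are strongly uniformly consistent.
\item[(iii)] For each $\varepsilon>0$, some valid method, at some sample size, excludes $A_\varepsilon$ with probability above its error level.
\end{enumerate}}
\end{corollary}
\medskip

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii). The regions $\Theta_n$ are valid by Lemma \ref{lem:region}, so (ii) implies (iii). Theorem \ref{thm:converse}(b) shows that (iii) implies (i).
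\end{proof}
\medskip

We next compute the exponent for classes that obey a uniform law of large numbers, where it takes Bahadur's classical form. Write $\|\cdot\|_1$ for the norm of $L^1(P)$, and $\bar A$ for the closure of $\{f_\theta:\theta\in A\}$ in this space.

\medskip
\begin{theorem}\label{thm:regular}
{\em Suppose that $\bar A$ is nonempty and compact, and that for each $\theta'\in A$,
\[
\sup_{\theta\in A}\Big|\frac1n\sum_{j=1}^n|f_\theta-f_{\theta'}|(x_j)-\|f_\theta-f_{\theta'}\|_1\Big|\to0
\]
in outer probability. Then}
\begin{align*}
I(A)&=\inf_{f\in\bar A}\EE\big[\kl(f_*(X),f(X))\big]\\
&\ge\frac12\inf_{\theta\in A}\|f_\theta-f_*\|^2_{L^2(P)}.
\end{align*}
\end{theorem}
\medskip

\begin{proof}
Denote the first infimum by $K$, and define $E_f$ like $E_\theta$, with $f$ in place of $f_\theta$. Each $f\in\bar A$ is a $P$-a.e.\ limit of models in $A$. Thus each $v\in\CE_n(A)$ has $E_fv\le1$ almost surely, and \eqref{eq:single} applied to $f$ gives $I(A)\le K$.

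Conversely, let $r<K$. For a score $u$ on $\BS$, put
\[
\Lambda_u(f)\doteq\EE\big[\log u(X,Y)-\log(E_fu)(X)\big].
\]
Since $\log u$ is bounded, there is a constant $L_u$ with
\begin{equation}\label{eq:lip}
|\log E_fu-\log E_{f'}u|\le L_u|f-f'|
\end{equation}
pointwise, so $\Lambda_u$ is continuous on $\bar A$. By \eqref{eq:single}, the open sets $\{\Lambda_u>r\}$ cover $\bar A$. Take a finite subcover, and let $L$ be the largest of its constants $L_u$. Fix $\eta>0$ and a finite $\eta$-net $\{\theta_k\}\subseteq A$ in $L^1(P)$. For each $k$, pick a score $u^k$ of the subcover with $\Lambda_{u^k}(f_{\theta_k})>r$.

On a measurable set of input vectors whose probability tends to one, every $\theta\in A$ satisfies $\sum_j|f_\theta-f_{\theta_k}|(x_j)\le2n\eta$ for some $k$. On this set let
\[
v(x,y)\doteq e^{-2nL\eta}\min_k\prod_{j=1}^n\frac{u^k(x_j,y_j)}{(E_{\theta_k}u^k)(x_j)},
\]
and let $v\doteq1$ elsewhere. By \eqref{eq:lip}, $v\in\CE_n(A)$. The ergodic theorem and bounded convergence give $I(A)\ge r-2L\eta$. Letting $\eta\to0$ and then $r\to K$ proves $I(A)=K$. The final bound is Pinsker's inequality.
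\end{proof}
\medskip

For i.i.d.\ inputs, the hypotheses hold for every nonempty subset of a $P$-Glivenko--Cantelli class. Indeed, the functions $|f_\theta-f_{\theta'}|$ then form such a class too \cite{VW}. Total boundedness follows, since one finite sample approximates all their means. This covers the classes of \cite{TC2}. For ergodic inputs in a complete separable metric space, the hypotheses hold for countable classes of finite pseudo-dimension: these are totally bounded, and the uniform ergodic theorem of \cite{AN} applies to them. In all these cases $\Theta_n$ is strongly uniformly consistent in $L^2(P)$, even if $\alpha_n\to0$, provided that $\log(1/\alpha_n)=o(n)$.

\section{Examples}\label{sec:examples}

\subsection{Inference on the Bayes Classifier}

Let the inputs be i.i.d., and assume only that a Bayes classifier $g_*$ lies in a countable VC class $\mathcal G$ of $\BY$-valued functions. The parameters are the pairs $(g,f)$, where $g\in\mathcal G$ and the model $f$ is {\em any} measurable function into $[-1,1]$ with $fg\ge0$. For infinite $\BX$ with measurable points, this class has infinite pseudo-dimension. Let $d$ be the excess misclassification risk $\EE[\,|f_*(X)|\,\BI(X\in S_g)]$, where $S_g\doteq\{g\ne g_*\}$. If $A_\varepsilon\ne\emptyset$, then
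\begin{equation}\label{eq:bayes}
I(A_\varepsilon)=\inf_{g}\EE\big[\kl(f_*(X),0)\,\BI(X\in S_g)\big]\ge\frac{\varepsilon^2}2,
\end{equation}
where $g$ runs over the classifiers with excess risk at least $\varepsilon$.

To bound $I(A_\varepsilon)$ from above, apply \eqref{eq:single} to the models $f_*\cdot\BI(g=g_*)$. To bound it from below, fix $0<\lambda<1$ and let
\[
v(x,y)\doteq\inf_g\prod_{j:\,x_j\in S_g}\big(1+\lambda y_jf_*(x_j)\big).
\]
Since $fg\ge0$ implies $ff_*\le0$ on $S_g$, we have $v\in\CE_n(A_\varepsilon)$. By concavity, the conditional mean of $\log(1+\lambda Yf_*(X))$ is at least $\lambda\,\kl(f_*(X),0)$. The uniform law of large numbers for VC classes, followed by $\lambda\to1$, gives the equality in \eqref{eq:bayes}. The inequality follows from those of Pinsker and Jensen. Thus the largest excess risk in $\Theta_n$ tends to zero almost surely.

Likelihood-ratio regions can fail here. Let $P$ be uniform on $[0,1]$, let $\mathcal G$ consist of the two constants, and let $f_*\equiv-1/2$. Consider the regions
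\[
\{\theta:Q_n(y\,|\,x)<p_\theta(y\,|\,x)/\alpha\}
\]
for any conditional distributions $Q_n$, as in \cite{WRB}. By Markov's inequality and the Borel--Cantelli lemma, almost surely $Q_n\le n^2p_{\theta^*}=e^{-nH+o(n)}$ for large $n$, where $H>0.56$ is the entropy of a label. The model that equals $1$ at the positively labeled inputs and $0$ elsewhere has likelihood $2^{-3n/4+o(n)}$, and $\frac34\log2<0.52$. These regions therefore contain the wrong classifier $g\equiv+1$ for all large $n$. Ours exclude it at every confidence exponent below $\log2-H$.

\subsection{The Effect of Mixtures}

Let $\BX=[0,1]$, $f_*\equiv0$ and $0<a<1$, and let $A$ consist of all measurable models with values in $\{-a,a\}$. Each single member has exponent $-\frac12\log(1-a^2)$. The set $\CM_A(x)$ contains the mixture $M_x$ that assigns independent fair signs to the distinct inputs.

For i.i.d.\ uniform inputs, $M_x$ is almost surely the true label distribution. Hence $I(A)=0$, and no valid method excludes $A$ with probability above its error level.

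Suppose instead that each uniform input is applied twice in a row, with a random initial phase. This process is stationary and ergodic, with the same marginal $P$. On a repeated pair, $M_x$ gives the labels probability $(1+a^2y_jy_{j+1})/4$, at divergence $-\frac12\log(1-a^4)$ from the truth. The score $1/(1+a^2y_jy_{j+1})$ attains this value, and it has mean one under every model in $A$. A sample contains $n/2+O(1)$ disjoint pairs, so
\[
I(A)=-\tfrac14\log(1-a^4).
\]
The optimal exponent can thus lie strictly between zero and the classical value, and it depends on the temporal structure of the inputs. The statistic \eqref{eq:W} attains it without knowing this structure.

\section{Conclusions}

We showed that exact finite-sample coverage is compatible with optimal asymptotic exclusion of every set of models. One resampling method attains the threshold $I(A)$ for all sets $A$ and all stationary ergodic inputs, and it is strongly uniformly consistent whenever any valid method is.

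The optimality is asymptotic. The sample size from which it takes effect depends on where a good score appears in the list. Likewise, the constants in our exponential bound depend on $A$ and on the data distribution, so they do not replace the distribution-free constants of \cite{TC2} for finite pseudo-dimension. We have not treated the boundary case, in which the confidence exponent equals $I(A)>0$, or inputs that depend on earlier labels.

\end{document}
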